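# What a Gridded SetConv Forgets: Sharp Limits on Decoding Without Sensor Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

A SetConv encoder turns scattered observations into a density channel and a signal channel on a grid of spacing $h$, and then discards the sensor locations. We determine how accurately any decoder can recover a $C^s$ state from these two arrays. For a spline kernel of Strang–Fix order $r$ and sensor spacing comparable to $h$, the minimax error is of order $h^{rs/(r+s-1)}$. This is strictly worse than both the classical order $h^{\min(r,s)}$ and the order $h^s$ available when the locations are known. For the Gaussian kernel we find the error, up to constants, jointly in the grid spacing, sensor spacing and bandwidth. It has a sharp transition at bandwidth $\frac h\pi\sqrt{\frac{s-1}2\log(1/h)}$. The lower bounds come from jittered lattices whose channels agree exactly. Finally, we show that learning the kernel does not remove the loss: every continuous kernel that attains order $h^s$ must extend over $\Omega(\log(1/h))$ grid cells per direction, and this width suffices.

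## 1 Introduction

A surrogate that accepts arbitrary sensor sets must first convert them to a representation of fixed size. The Latent Twin Operator (LTO) of Verma, Chen and Chung (2026) does this with the set convolution of Gordon et al. (2020). It forms a kernel-weighted count of the sensors and a kernel-weighted average of their readings, and samples both on a grid. Its networks see nothing else.

Verma et al. bound the error of the weighted average by $O(N^{-2/(3D)})$, for $N$ sensors in dimension $D$. Their bound concerns one reconstruction, taken before the grid is introduced. The networks could do better, because the density channel carries information about where the sensors were. This raises a different question: *how much of the state survives in the two gridded channels?*

The obstruction turns out to be a confusion between positions and values. Sensors can be displaced in a pattern that leaves the density channel exactly unchanged. If the state has a nonzero gradient, the displacement alters the signal channel, and a smooth change of the state can produce the same alteration.

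Our contributions are:

- We find the minimax decoding error for spline kernels. With a bounded number of sensors per grid cell, its exponent $\gamma$ satisfies $1-1/\gamma=(1-1/r)(1-1/s)$.
- We find the minimax error for the Gaussian kernel, including the critical bandwidth and the behavior at that bandwidth.
- We prove a lower bound that is uniform over all continuous kernels of a given width. It shows that logarithmic width is necessary for optimal accuracy. A few extra moment channels remove this requirement.

Section 2 states the results, and Section 3 relates them to earlier work. Section 4 evaluates them for common kernels, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Decoding the Gridded Channels

Let $\Omega=\mathbb R^D/\mathbb Z^D$, and let the grid have spacing $h=1/n$. We consider scalar states.

**Definition 2.1 (Gridded channels).** For a continuous, rapidly decaying profile $\phi:\mathbb R^D\to\mathbb R$, put $\kappa(x,y)=\sum_{m\in\mathbb Z^D}\phi((y-x+m)/h)$. The channels of a state $u$ observed at $c_1,\dots,c_N$ are the values of
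$$
\rho(x)=\sum_{j=1}^N\kappa(x,c_j),\qquad \nu(x)=\sum_{j=1}^Nu(c_j)\kappa(x,c_j)
$$
at the $n^D$ grid points.

The LTO stores $(\rho,\nu/\rho)$, which is equivalent for nonnegative kernels.

**Assumption 2.2 (Regularity).** Fix $s>1$.

(a) The state lies in the unit ball $\mathcal K_s$ of $C^s(\Omega)$. That is, its derivatives of order less than $s$ are bounded by $1$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $1$.

(b) The context set lies in the class $\mathfrak C_\delta$ of finite lists $c_1,\dots,c_N$, with repetitions allowed, for which $\Omega$ has a partition into sets $V_j$ of volume $1/N$ with $\operatorname{diam}(V_j\cup\{c_j\})\le2\delta$.

The class $\mathfrak C_\delta$ contains every context set of fill distance at most $\delta$ that satisfies the partition assumption of Verma et al. It also contains the *jittered lattices*, which have one sensor in each of the $q^D$ cubes of side $1/q$, where $q=\lceil\sqrt D/(2\delta)\rceil$.

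**Definition 2.3 (Decoding error).**
$$
\mathcal E=\inf_{\mathsf d}\ \sup_{c\in\mathfrak C_\delta}\ \sup_{u\in\mathcal K_s}\ \|\mathsf d(N,\rho,\nu)-u\|_\infty ,
$$
where $\mathsf d$ ranges over all maps from $N$ and the gridded channels to functions on $\Omega$.

An LTO evaluated at zero lead time is such a map. Hence $\mathcal E$ bounds its worst-case error from below, whatever its networks are. Counting dimensions gives $\mathcal E\ge ch^s$ for every kernel (Lemma A.1), and we call $h^s$ the optimal order.

Throughout, $n$ is sufficiently large and $\delta\le c_0h$ for a small constant $c_0$. Constants depend on $D$ and $s$, and also on the profile when it is a fixed spline.

**Spline kernels.** A *spline profile* is a continuous, compactly supported, piecewise polynomial function $\varphi$ on $\mathbb R$ with finitely many pieces and $\hat\varphi(0)\ne0$. It has *order* $r\ge1$ if $\hat\varphi$ vanishes to order at least $r$ at every nonzero integer, and to order exactly $r$ at one of them. For $r\ge2$, the B-spline of degree $r-1$ is an example.

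**Theorem 2.4 (Decoding error for splines).** *Let $\phi=\varphi^{\otimes D}$, where $\varphi$ is a spline profile of order $r$. Then*
$$
\mathcal E\asymp h^s+\big(\delta h^{r-1}\big)^{s/(r+s-1)} .
$$
*The lower bound already holds on jittered lattices. In particular, $\mathcal E\asymp h^{rs/(r+s-1)}$ when $\delta\asymp h$.*

The exponent comes from a balance between two constraints. Displacements of size $\delta$, modulated at $\theta$ cycles per grid cell, can imitate a change of the state of size $\delta\theta^{r-1}$. Smoothness permits a change of size $(h/\theta)^s$ at that frequency.

**Gaussian kernels.** For bandwidth $\ell$, let $\phi(y)=\exp(-h^2|y|^2/(2\ell^2))$ and put
$$
\Lambda=2\pi^2\ell^2/h^2,\qquad \Gamma=\delta\Lambda e^{-\Lambda}.
$$

**Theorem 2.5 (Decoding error for the Gaussian).** *Uniformly over $\Lambda\ge1$,*
$$
\mathcal E\asymp h^s+\Gamma+\left(\frac{\Lambda h}{\log\big(2+(\Lambda h)^s/\Gamma\big)}\right)^{s}.
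$$
*The lower bound already holds on jittered lattices.*

Substitution gives the following regimes.

**Corollary 2.6 (Critical bandwidth).** *If $\ell/h$ is fixed, with $\Lambda\ge1$, then $\mathcal E\asymp h^s+\delta$. If $\delta\asymp h^b$ with $1\le b<s$, and $\ell=\frac h\pi\sqrt{\frac\tau2\log(1/h)}$ for a fixed $\tau>0$, then*
$$
\mathcal E\asymp
\begin{cases}
h^{b+\tau}\log(1/h), & \tau<s-b,\\[2pt]
\big(h\log(1/h)/\log\log(1/h)\big)^s, & \tau=s-b,\\[2pt]
h^s, & \tau>s-b.
\end{cases}
$$

**Arbitrary local kernels.** The next bound requires neither symmetry, positivity nor product structure, and the kernel may depend on $h$ and $\delta$.

**Theorem 2.7 (A bound for every kernel).** *There is $c=c(D,s)>0$ with the following property. If $\phi$ is continuous and vanishes outside a cube of integer side $w$, then for every $\theta\in[8wh,1/4]$,*
$$
\mathcal E\ge c\,\min\Big\{(h/\theta)^s,\ \frac{\delta^2}{h}\,(c\theta)^{2w-1}\Big\}.
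$$

**Corollary 2.8 (Logarithmic width).** *Let $\delta\asymp h$. Kernels of fixed width $w$ satisfy $\mathcal E\ge c_wh^{2ws/(2w+s-1)}$. A family of continuous kernels with $\mathcal E=O(h^s)$ must have $w=\Omega(\log(1/h))$, and there is such a family with $w=O(\log(1/h))$.*

**Recovering the optimal order.** The whole loss is due to the missing locations.

**Proposition 2.9 (Moment channels).** *For the kernels of Theorems 2.4 and 2.5, error $O(h^s)$ is attainable if the decoder is given the sensor locations. It is also attainable if the decoder is instead given the density channels of the profiles $y^\beta\phi(y)$, $1\le|\beta|<s$.*

## 3 Related Work

Gordon et al. (2020) prove that the SetConv embedding is injective on sets of bounded size, when the channels are kept as functions. Young (2026) studies the representational capacity of neural processes, and Wagstaff et al. (2019) show that exact sum-decompositions need a latent dimension that grows with the set size. We ask instead for the best approximate recovery from a finite grid. The closest result is the bound of Verma et al. (2026), which has no grid parameter and no lower bound.

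The same two channels are the mass and momentum arrays of particle-in-cell methods, whose aliasing is classical (Hockney and Eastwood, 1981). Muralikrishnan et al. (2026) discuss this aliasing for neural operators. Feng et al. (2026) prove second-order accuracy of the transfer when particles also carry gradients. In statistics, the arrays are the input of binned kernel estimators (Fan and Marron, 1994; Hall and Wand, 1996). These works analyze particular algorithms. We are not aware of an earlier lower bound for all decoders, or of the exponent $rs/(r+s-1)$ in this problem.

Our decoder combines local polynomial fitting (Fan and Gijbels, 1996) with quasi-interpolation (Strang and Fix, 1973). Division by the kernel's Fourier transform, and the sufficiency of logarithmic width for Gaussian gridding, are familiar from the nonuniform FFT (Dutt and Rokhlin, 1993). Feichtinger, Gröchenig and Strohmer (1995) likewise build a reconstruction matrix from the sampling measure. The factor $e^{-\Lambda}$ is the saturation error of Maz'ya and Schmidt (1996).

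To turn measures into point sets, we adapt the fixed-point method of Bondarenko, Radchenko and Viazovska (2013) and use the averaging theorem of Seymour and Zaslavsky (1984).

## 4 Examples

Take $\delta\asymp h\asymp N^{-1/D}$. The table gives the exact exponent $\gamma$ in $\mathcal E\asymp N^{-\gamma/D}$.

| Encoder | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|
| Gaussian, $\ell/h$ fixed | $1$ | $1$ | $1$ |
| Hat function ($r=2$) | $4/3$ | $3/2$ | $8/5$ |
| Quadratic B-spline ($r=3$) | $3/2$ | $9/5$ | $2$ |
| Cubic B-spline ($r=4$) | $8/5$ | $2$ | $16/7$ |
| Gaussian, above the critical bandwidth | $2$ | $3$ | $4$ |
| Any of these, with moment channels | $2$ | $3$ | $4$ |

For the $C^2$ states considered by Verma et al., no network placed after a Gaussian SetConv with fixed $\ell/h$ can exceed first order. A hat kernel with $D$ additional channels reaches second order.

Adding sensors is an expensive alternative. A fixed spline kernel reaches $h^s$ exactly when $\delta\lesssim h^s$, whatever its order. This requires at least of order $n^{sD}$ sensors for a grid of $n^D$ points.

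## 5 Discussion and Limitations

The results concern worst-case context sets, noiseless data, and sensors somewhat denser than the grid. They do not determine the error for random sensors or for grids finer than the sensors. We report no experiments, and the constants matter in practice. For example, $e^{-\Lambda}$ is already below $10^{-8}$ at $\ell=h$.

We use the periodized Gaussian. For $\ell\le1$ it differs from the geodesic-distance Gaussian of the LTO by $O(e^{-1/(8\ell^2)})$. Near the critical bandwidth this is smaller than every power of $h$. Very wide kernels lose no accuracy in exact arithmetic, but our decoder then becomes ill-conditioned.

Theorem 2.7 uses the full class $\mathfrak C_\delta$, including large, clustered context sets. It identifies the necessary width up to a constant factor, but we do not claim that its exponent $2w-1$ is sharp.

## 6 Conclusion and Future Work

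Discarding the sensor locations has a cost that is governed by the aliasing of the kernel. We computed this cost for splines and Gaussians and showed that no continuous kernel of bounded width avoids it. Natural next questions are the best kernel of a prescribed width and the corresponding rates for random sensors.

## A Appendix: Deferred Proofs

Write $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(y)e(-\xi\cdot y)\,dy$.

We work in *grid units*. The grid is then $\mathbb Z^D$, states are $n$-periodic, and a context set is an $n$-periodic measure $\mu$ with atoms of mass $n^D/N$. Up to this normalization, the channels of the pair $(\mu,u)$ are
$$
\int\phi(y-g)\,d\mu(y),\qquad \int u(y)\phi(y-g)\,d\mu(y),\qquad g\in\mathbb Z^D .
$$
We use the same definition for any $n$-periodic measure. If two admissible pairs have the same $N$ and the same channels, then $\mathcal E$ is at least half the distance between their states.

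**Lemma A.1 (Dimension bound).** *For every kernel, $\mathcal E\ge ch^s$, even on a single known context set.*

**Proof.** Take $(2n)^D$ disjoint translates of a smooth bump supported in a cube of side $1/2$. The signal channel imposes $n^D$ linear conditions, so some nonzero combination of the bumps has zero signal channel. Scaled to height $ch^s$, this combination lies in $\mathcal K_s$ and cannot be distinguished from $0$. ∎

### A.1 The decoder

Let $\phi$ be a kernel from Theorem 2.4 or 2.5. Where $\hat\phi(\xi)\neq0$, define
$$
Z(y,\xi)=\frac1{\hat\phi(\xi)}\sum_g\phi(y-g)\,e(-\xi\cdot(y-g)).
$$
This function is $1$-periodic in $y$, with Fourier coefficients $\hat\phi(\xi+m)/\hat\phi(\xi)$. Below, $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant in $y$.

**Proposition A.2 (Upper bound).** *Let $h\le\theta\le1/4$ and $0\le\omega\le1$. Suppose that, for $|\zeta|\le1$, we have $\hat\phi(\theta\zeta)\ne0$ and*
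$$
\|Z(\cdot,\theta\zeta)\|_{\rm Lip}\le A_0,\qquad
\|\partial_\zeta^\gamma[Z(\cdot,\theta\zeta)]\|_{\rm Lip}\le A_\gamma\,\theta\omega\quad(\gamma\ne0).
$$
*Then $\mathcal E\le C\big((h/\theta)^s+\delta\omega\big)$. Here $C$ and $c_0$ depend only on $D$, $s$ and finitely many of the $A_\gamma$.*

**Proof.** For a Schwartz function $f$ with spectrum in $\{|\xi|\le\theta\}$, set
$$
\mathcal Qf=\sum_ga_g(f)\,\phi(\cdot-g),\qquad a_g(f)=\int\frac{\hat f(\xi)}{\hat\phi(\xi)}\,e(\xi\cdot g)\,d\xi .
$$
Then $\mathcal Qf(y)=\int\hat f(\xi)e(\xi\cdot y)Z(y,\xi)\,d\xi$. By Poisson summation, $\widehat{\mathcal Qf}=\hat f$ near $0$. Thus $\mathcal Qf$ and $f$ have the same polynomial moments.

Choose a real Schwartz function $\psi$ with $\hat\psi$ supported in the unit ball and equal to $1$ near $0$. The functions $\psi_\alpha=(-\partial)^\alpha\psi/\alpha!$ satisfy $\int\psi_\alpha(t)t^\beta dt=\delta_{\alpha\beta}$. Fix a query point $x$, and put $t=\theta(y-x)$ and $f_\alpha(y)=\theta^D\psi_\alpha(t)$. For $|\alpha|,|\beta|<s$, define
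$$
G_{\alpha\beta}=\int\mathcal Q(t^\beta f_\alpha)\,d\mu,\qquad b_\alpha=\int u\,\mathcal Qf_\alpha\,d\mu .
$$
The matrix $G$ is computable from $\rho$, and the vector $b$ from $\nu$. The decoder returns $(G^{-1}b)_0$.

Integration by parts gives
$$
\mathcal Q(t^\beta f_\alpha)(y)=\theta^D\int\hat\psi_\alpha(\zeta)\,(2\pi i)^{-|\beta|}\,\partial_\zeta^\beta\big[e(\zeta\cdot t)Z(y,\theta\zeta)\big]\,d\zeta .\tag{1}
$$
Integrating by parts further, we see that this function and its Lipschitz constant on $B(y,1)$ are at most $C\theta^D(1+|t|)^{-D-1-s}$.

The term of (1) in which all derivatives fall on the exponential is $t^\beta\mathcal Qf_\alpha$. Every other term contains a derivative of $Z$. Hence the commutator
$$
K_{\alpha\beta}=\mathcal Q(t^\beta f_\alpha)-t^\beta\mathcal Qf_\alpha
$$
obeys the same bounds with an extra factor $\theta\omega$. Moreover, $K_{\alpha0}=0$ and $\int K_{\alpha\beta}\,dy=0$.

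By Assumption 2.2(b), $\mu$ is the image of Lebesgue measure under a map that moves points by at most $2\delta/h\le1$. Therefore
$$
|G_{\alpha\beta}-\delta_{\alpha\beta}|\le C\frac\delta h,\qquad
\Big|\int K_{\alpha\beta}\,d\mu\Big|\le C\frac\delta h\,\theta\omega .
$$
For small $c_0$, it follows that $\|G^{-1}\|\le2$.

Taylor's theorem gives $u=\sum_{|\beta|<s}u_\beta t^\beta+R$. Here $u_0=u(x)$, $|u_\beta|\le h/\theta$ for $\beta\ne0$, and $|R|\le C(h/\theta)^s|t|^s$. Consequently,
$$
b_\alpha-\sum_\beta G_{\alpha\beta}u_\beta=\int R\,\mathcal Qf_\alpha\,d\mu-\sum_{\beta\ne0}u_\beta\int K_{\alpha\beta}\,d\mu
=O\big((h/\theta)^s+\delta\omega\big).
$$
Applying $G^{-1}$ completes the proof. ∎

### A.2 Indistinguishable context sets

We first work in one dimension, with profile $\varphi$. For a $1$-periodic complex measure $\sigma$, put
$$
\Phi_\sigma(\xi)=\int\varphi(y)e(\xi y)\,d\sigma(y).
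$$
We write $\Phi$ when $\sigma$ is Lebesgue measure. For $\xi\in h\mathbb Z$ and $g\in\mathbb Z$,
$$
\int\varphi(y-g)\,e(\xi y)\,d\sigma(y)=e(\xi g)\,\Phi_\sigma(\xi).\tag{2}
$$

**Lemma A.3 (Invisible waves).** *Let $\mu_0$ and $\sigma$ be $1$-periodic measures, with $\mu_0$ positive. Let $\xi=kh$ for an integer $k\ge2$. Suppose that $\Phi_\sigma(\xi)=0$ and $\Phi_{\mu_0}(\xi\pm h)\ne0$, and put $\eta=\operatorname{Re}(e(\xi y)\sigma)$.*

*Then there are $\lambda\in(0,1]$ and states $u,u'\in\mathcal K_s$, with frequencies among $\pm h$, $\pm(\xi-h)$ and $\pm(\xi+h)$, such that $(\mu_0+\lambda\eta,u)$ and $(\mu_0,u')$ have the same channels and*
$$
\|u-u'\|_\infty\ge c\min\Big\{k^{-s},\ \Big|\frac{\Phi_\sigma(\xi+h)}{\Phi_{\mu_0}(\xi+h)}\Big|\Big\}.
$$

**Proof.** By (2), $\eta$ contributes nothing to the density channel. Choose $b=b(s)>0$ so that $u=b\cos(2\pi hy)$ lies in $\frac12\mathcal K_s$, and set
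$$
v(y)=\frac b2\sum_\pm\operatorname{Re}\Big[\frac{\Phi_\sigma(\xi\pm h)}{\Phi_{\mu_0}(\xi\pm h)}\,e((\xi\pm h)y)\Big].
$$
By (2), the measures $u\eta$ and $v\mu_0$ have the same integral against every $\varphi(\cdot-g)$. Thus $u'=u+\lambda v$ gives equal channels for every $\lambda$.

The Fourier coefficient of $v$ at $\xi+h$ shows that $\|v\|_\infty\ge\frac b4|\Phi_\sigma(\xi+h)/\Phi_{\mu_0}(\xi+h)|$. By Bernstein's inequality, the $C^s$ norm of $v$ in the original units is at most $Ck^s\|v\|_\infty$. Take the largest $\lambda\le1$ for which $\lambda v\in\frac12\mathcal K_s$. ∎

The next two lemmas replace these measures by jittered lattices without changing the channels. Norms and total variations are taken on $\mathbb R/n\mathbb Z$.

**Lemma A.4 (A Bernstein inequality).** *Let $\varphi$ be a spline profile, or a Gaussian with $\Lambda\ge1$. Let*
$$
f(y)=\sum_{i=1}^7e(\xi_iy)\sum_ga_{i,g}\,\varphi(y-g),
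$$
*where $\xi_i\in h\mathbb Z\cap[-1,1]$ and the coefficients are $n$-periodic in $g$. Then $\operatorname{Var}(f')\le B\|f'\|_1$. The constant $B$ depends only on $\varphi$ in the spline case and is absolute in the Gaussian case.*

**Proof.** In the spline case, the integer translates of the breakpoints cut the circle into intervals whose lengths belong to a fixed finite set. On each interval, $f'$ solves a monic constant-coefficient differential equation of fixed order, with characteristic roots of modulus at most $2\pi$. Compactness of the set of roots and normalized initial data gives
$$
\sup|f'|+\sup|f''|\le C\int|f'|
$$
on that interval. Summing over the intervals bounds both the variation inside them and the jumps between them.

In the Gaussian case, $\hat\varphi(\xi)$ is a multiple of $e^{-\Lambda\xi^2}$. The Fourier coefficients of $f$, indexed by $\xi\in h\mathbb Z$, therefore satisfy
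$$
e^{\Lambda\xi^2}\hat f(\xi)=\sum_ie^{2\Lambda\xi_i\xi}A_i(\xi)
$$
for some $1$-periodic functions $A_i$. The right side is annihilated by $\prod_i(1-e^{2\Lambda\xi_i}\mathsf S)$, where $\mathsf S$ replaces $\xi$ by $\xi-1$. Hence
$$
\hat f(\xi)=\sum_{j=1}^7b_j\,e^{-\Lambda j(2\xi-j)}\hat f(\xi-j),\qquad |b_j|\le35\,e^{2\Lambda j}.
$$
Let $\chi$ be smooth, equal to $0$ for $\xi\le9$ and to $1$ for $\xi\ge10$. Then
$$
\chi(\xi)\widehat{f''}(\xi)=\sum_jM_j(\xi)\,\widehat{f'}(\xi-j),\qquad
M_j(\xi)=2\pi i\,\chi(\xi)\frac{\xi^2}{\xi-j}\,b_j\,e^{-\Lambda j(2\xi-j)} .
$$
For $\xi\ge9$ we have $2\xi-j-2\ge\xi$. So $M_j$ and its first two derivatives are bounded by $Ce^{-\xi/2}$, uniformly over $\Lambda\ge1$. Each $M_j$ is therefore the Fourier transform of a function of bounded $L^1(\mathbb R)$ norm.

This bounds the high positive frequencies of $f''$ in $L^1$ by $C\|f'\|_1$. The negative frequencies are treated symmetrically. The remaining part of $f''$ is obtained from $f'$ by the fixed smooth, compactly supported multiplier $2\pi i\xi(1-\chi(\xi)-\chi(-\xi))$. ∎

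**Lemma A.5 (Exact quadrature on a jittered lattice).** *Let $\mathcal V$ be a finite-dimensional space of real Lipschitz functions on $\mathbb R/n\mathbb Z$ satisfying $\operatorname{Var}(f')\le B\|f'\|_1$. Suppose that $d=n/q\le1/(100B)$. Let $\eta$ be a smooth function of mean zero with*
$$
|\eta|\le\tfrac12,\qquad|\eta'|\le B,\qquad\Big|\int_0^y\eta\Big|\le d/8 .
$$
*Then there are points $c_1,\dots,c_q$ with $|c_j-(j-\frac12)d|\le d/4$ such that*
$$
d\sum_jf(c_j)=\int f\,(1+\eta)\qquad\text{for all } f\in\mathcal V .
$$

**Proof.** Let $T$ be the inverse of $y\mapsto y+\int_0^y\eta$, and put $F=f\circ T$. Then $|T(y)-y|\le d/8$ and $\int F=\int f(1+\eta)$. Since $T'\le2$ and $T''=-(\eta'\circ T)(T')^3$, we also have $\operatorname{Var}(F')\le6B\|F'\|_1$.

Let $I_j=[(j-1)d,jd]$, with midpoint $x_j$. Let $m_j$ and $o_j$ be the mean and the oscillation of $F'$ on $I_j$. Define
$$
t_j(F)=\frac d8\max\{-1,\min\{1,4nm_j\}\},\qquad
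L_F(H)=d\sum_jH(x_j+t_j(F))-\int H .
$$
The map $F\mapsto L_F$ is continuous from the space of such $F$, taken modulo constants, to its dual.

Suppose that $\|F'\|_1=1$. We have $m_jt_j\ge\frac d8(|m_j|-\frac1{4n})$, $\sum o_j\le6B$ and $d\sum|m_j|\ge1-6Bd$. Thus
$$
L_F(F)\ge d\sum_jm_jt_j-d^2\sum_jo_j\ge\frac d8\Big(\frac34-54Bd\Big)>0 .
$$
A continuous vector field that points outward on the unit sphere has a zero in the ball, by Brouwer's theorem. So $L_F=0$ for some $F$. Take $c_j=T(x_j+t_j(F))$. ∎

**Proposition A.6 (Lower bound on jittered lattices).** *Let $\phi=\varphi^{\otimes D}$, with $\varphi$ as in Lemma A.4. Fix a trigonometric polynomial $p(y)=\sum_{m\ne0}p_me(my)$ and put*
$$
Y(\xi)=\sum_mp_m\frac{\Phi(\xi+m)}{\Phi(\xi)} .
$$
*Let $\xi=kh$ with $2\le k\le n/4$. Suppose that $\Phi\ne0$ on $[\xi-h,\xi+h]$ and that $|Y(\xi)|\le A\xi$. Then, already on jittered lattices,*
$$
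\mathcal E\ge c\min\Big\{k^{-s},\ \delta\,\frac{|Y(\xi+h)-Y(\xi)|}{h}\Big\},
$$
*where $c$ may also depend on $p$ and $A$.*

**Proof.** Let $d=n/q\asymp\delta/h$. Apply Lemma A.3 with $\mu_0=dy$ and $\sigma=a\,(p(y)-Y(\xi))\,dy$. Here
$$
\Phi_\sigma(\xi')=a\,\Phi(\xi')\big(Y(\xi')-Y(\xi)\big),
$$
which vanishes at $\xi'=\xi$.

The density $\eta$ has mean zero. It and its derivative are $O(a)$. Its primitive is also $O(a)$, because $|\xi+m|\ge3/4$ for $m\neq0$ and $|Y(\xi)|\le A\xi$. So $\lambda\eta$ satisfies the hypotheses of Lemma A.5 when $a$ is a small constant times $d$.

Let $\mathcal V$ consist of the real functions in Lemma A.4 with frequencies $0$, $\pm h$, $\pm(\xi-h)$ and $\pm(\xi+h)$. It contains the periodized kernels and their products with $u$ and $u'$. Apply Lemma A.5 once to $\lambda\eta$ and once to $0$. This gives two jittered lattices with identical channels for the states $u$ and $u'$.

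For $D>1$, take the product of each lattice with the same regular lattice of $q^{D-1}$ cube centers. Let the states depend only on the first coordinate. The channels factorize, so they remain equal. ∎

These product sets have fill distance at least $\sqrt D/(2q)$ in the original units. They therefore satisfy the partition assumption of Verma et al. as it is stated there.

### A.3 Proofs of the main results

**Proof of Theorem 2.4 (Decoding error for splines).** Near $\xi=0$, the map $\xi\mapsto Z(\cdot,\xi)$ is analytic with values in the Lipschitz functions. Its Fourier coefficients show that $Z=1+O(|\xi|^r)$. Proposition A.2 thus applies with $\omega=\theta^{r-1}$ for $h\le\theta\le\theta_0$, where $\theta_0>0$ is a small constant.

For the lower bound, take $p(y)=e(my)$, where $\Phi$ has a zero of order exactly $r$ at $m$. Then $Y(\xi)=y_r\xi^r+O(\xi^{r+1})$ with $y_r\ne0$. After decreasing $\theta_0$, we have
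$$
|Y(\xi)|\le C\xi,\qquad|Y(\xi+h)-Y(\xi)|\ge ch\,\xi^{r-1}\qquad(2h\le\xi\le\theta_0).
$$
The quantities $(h/\theta)^s$ and $\delta\theta^{r-1}$ agree at $\theta_*=(h^s/\delta)^{1/(r+s-1)}$. Their common value is $(\delta h^{r-1})^{s/(r+s-1)}$, and $\theta_*\ge2h$ for large $n$.

If $\theta_*\le\theta_0/2$, use Proposition A.2 with $\theta=\theta_*$ and Proposition A.6 with $k=\lceil\theta_*/h\rceil$. Otherwise, use Proposition A.2 with $\theta=\theta_0/2$, and Lemma A.1. ∎

**Proof of Theorem 2.5 (Decoding error for the Gaussian).** Here
$$
Z(y,\xi)=\sum_me^{-\Lambda(|m|^2+2m\cdot\xi)}\,e(m\cdot y).
$$
Let $\theta\le1/8$, $|\zeta|\le1$ and $\gamma\ne0$. Using $x^{|\gamma|}\le C_\gamma xe^x$ with $x=2\Lambda\theta|m|$, we obtain
$$
\|\partial^\gamma_\zeta[Z(\cdot,\theta\zeta)]\|_{\rm Lip}\le C_\gamma\Lambda\theta\sum_{m\ne0}|m|^2e^{-\Lambda(|m|^2-4\theta|m|)}\le C_\gamma'\,\theta\Lambda e^{-\Lambda(1-4\theta)} .
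$$
Also, $\|Z(\cdot,\theta\zeta)\|_{\rm Lip}\le C$. So Proposition A.2 applies with $\omega=\Lambda e^{-\Lambda(1-4\theta)}\le1$.

For the lower bound, take $p(y)=e(-y)-e(y)$. Then $Y(\xi)=2e^{-\Lambda}\sinh(2\Lambda\xi)$. For $0<\xi\le1/4$,
$$
Y(\xi)\le4\xi,\qquad Y(\xi+h)-Y(\xi)\ge2h\Lambda e^{-\Lambda}e^{2\Lambda\xi}.
$$
Apply Proposition A.6, and apply Proposition A.2 with $\theta=kh/2$. For all integers $2\le k\le n/4$, this gives
$$
c\min\{k^{-s},\Gamma e^{2\Lambda hk}\}\le\mathcal E\le C\big(k^{-s}+\Gamma e^{2\Lambda hk}\big).\tag{3}
$$
Let $k_*>0$ solve $k_*^{-s}=\Gamma e^{2\Lambda hk_*}$. For large $n$ we have $\Gamma e^{4\Lambda h}\le\delta\le2^{-s}$, so $k_*\ge2$.

If $\lceil k_*\rceil\le n/4$, use $\lceil k_*\rceil$ on the left of (3) and $\lfloor k_*\rfloor$ on the right. Otherwise, use $\lfloor n/4\rfloor$ on the right, and Lemma A.1. In both cases $\mathcal E\asymp h^s+k_*^{-s}$.

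Finally, $t=\Lambda hk_*$ solves $t^se^{2t}=X$, where $X=(\Lambda h)^s/\Gamma$. If $X\le1$, then $t\asymp X^{1/s}$, so $k_*^{-s}\asymp\Gamma\ge(\Lambda h)^s$. If $X\ge1$, then $t\asymp\log(2+X)$, so $\Gamma\le k_*^{-s}\asymp(\Lambda h/\log(2+X))^s$. Both cases give the stated formula. ∎

**Proof of Theorem 2.7 (A bound for every kernel).**

*Step 1: reduction to one dimension.* In the last $D-1$ coordinates, use a fine regular lattice that is invariant under grid translations. Let the states depend only on the first coordinate. The channels are then those of a one-dimensional profile $\varphi$, obtained by summing $\phi$ over that lattice. This profile is continuous and vanishes outside an open interval $(a_0,a_0+w)$. It suffices to construct one-dimensional context sets with $\operatorname{diam}(V_j\cup\{c_j\})\le\delta/h$ in grid units.

*Step 2: two equally visible cosets.* Let $K=\lceil3h/\delta\rceil$ and $S(x)=\sum_{g\in\mathbb Z}|\varphi(x+g)|$. For some offset $x_0$, the maximum of $S(x_0+i/K)$ over $i\in\mathbb Z/K\mathbb Z$ is attained twice. Otherwise the maximizing index would be a locally constant function of $x_0$, hence constant. This is impossible, because it changes by one when $x_0$ increases by $1/K$.

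If the maximum is zero, the lattice $x_0+K^{-1}\mathbb Z$ has zero channels for every state, and $\mathcal E\ge1$. Otherwise, rescale $\varphi$ so that the maximum is $1$.

Let $x,x'\in(a_0,a_0+1]$ represent the two maximizers. Their difference $\gamma=x-x'$ satisfies $|\gamma|<1$ and $\operatorname{dist}(\gamma,\mathbb Z)\ge1/K$. Let $\sigma_x=\sum_g\delta_{x+g}$, and define $\sigma_{x'}$ likewise. Then
$$
\Phi_{\sigma_x}(\xi)=e(\xi x)P(e(\xi)),\qquad\Phi_{\sigma_{x'}}(\xi)=e(\xi x')R(e(\xi)),
$$
where $P$ and $R$ are polynomials of degree at most $w-1$ whose coefficient vectors have $\ell^1$ norm $1$.

*Step 3: a nonvanishing determinant.* Put $\zeta=e(h)$ and
$$
\Pi(z)=e(h\gamma)P(\zeta z)R(z)-P(z)R(\zeta z).
$$
We claim that some $\xi\in h\mathbb Z\cap[\theta/2,\theta]$ satisfies
$$
|\Pi(e(\xi))|\ge c^w\,\theta^{2w-2}\,h/K .\tag{4}
$$

Factoring $P$ over its roots $\alpha$ gives, on the circle $|z|=\varrho$,
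$$
|P(z)|\ge\prod_\alpha\frac{\big|\varrho-|\alpha|\big|}{1+|\alpha|}.
$$
The logarithm of each factor has average at least $-C$ over $\varrho\in[1,2]$. The same holds for $R$. So on some such circle, $\min|P|\cdot\min|R|\ge c_1^w$.

On that circle, let $\epsilon=c_1^{-w}\max|\Pi|$. Write
$$
(P/R)(\varrho e(t))=e(jt+H(t)),
$$
where $j$ is the winding number, $|j|\le w-1$, and $H$ is continuous, complex-valued and $1$-periodic. Dividing $\Pi$ by $P(z)R(\zeta z)$ gives
$$
\big|e\big(h(\gamma+j)+H(t+h)-H(t)\big)-1\big|\le\epsilon .
$$
If $\epsilon\le1/2$, the argument of $e(\cdot)$ is within $\epsilon$ of an integer. By continuity, that integer does not depend on $t$. Averaging over $t$ gives $\operatorname{dist}(h(\gamma+j),\mathbb Z)\le\epsilon$. Since $h/K\le h|\gamma+j|\le hw\le1/2$, we conclude that $\epsilon\ge h/K$. This also holds trivially if $\epsilon>1/2$.

Because $\theta\ge8wh$, we can choose $2w-1$ equally spaced frequencies $\xi_i\in h\mathbb Z\cap[\theta/2,\theta]$ with spacing $\Delta\ge\theta/(8w)$. They satisfy $|e(\xi_i)-e(\xi_{i'})|\ge4\Delta|i-i'|$. As $\deg\Pi\le2w-2$, Lagrange interpolation yields
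$$
\max_{|z|\le2}|\Pi|\le\frac{(3/(2\Delta))^{2w-2}}{(2w-2)!}\max_i|\Pi(e(\xi_i))|\le e^w\Big(\frac{12}\theta\Big)^{2w-2}\max_i|\Pi(e(\xi_i))| .
$$
This proves (4).

*Step 4: two measures.* Choose $\tau\in(0,1/2]$ with $\tau\|\varphi\|_1\le1$. With $\xi$ as in (4), set
$$
\mu_0=\frac{1-\tau}K\sum_{y\in x_0+K^{-1}\mathbb Z}\delta_y+\tau\,dy,\qquad
\sigma=\frac\xi K\big(\Phi_{\sigma_{x'}}(\xi)\,\sigma_x-\Phi_{\sigma_x}(\xi)\,\sigma_{x'}\big).
$$
Then
$$
|\Phi_{\mu_0}|\le2,\qquad\Phi_\sigma(\xi)=0,\qquad|\Phi_\sigma(\xi+h)|=\frac\xi K\,|\Pi(e(\xi))| .
$$
If $\Phi_{\mu_0}$ vanishes at one of $\xi\pm h$, then by (2) a cosine of that frequency and of height $c(h/\theta)^s$ has the same channels as the zero state under $\mu_0$. Otherwise we apply Lemma A.3 and (4). In either case, we obtain two pairs with equal channels whose states differ by at least
$$
c\min\{(h/\theta)^s,\ c^w\theta^{2w-1}h/K^2\}.
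$$
Since $K\asymp h/\delta$, this is the required bound.

*Step 5: finite context sets.* The atoms of $\eta=\operatorname{Re}(e(\xi y)\sigma)$ have modulus at most $1/(4K)$. Summing geometric series shows that $\eta$ has total mass zero over a period and gives every interval a mass of modulus at most $1/K$.

Each of our two measures therefore has mass $n$, dominates $\tau\,dy$, and has a distribution function within $2/K$ of the identity. Its quantile map $T:[0,n]\to[0,n]$ is thus continuous and satisfies $|T(t)-t|\le2/K$.

We use the theorem of Seymour and Zaslavsky (1984) in the following form. If $F$ is a continuous map from a compact interval to a Euclidean space, then for every sufficiently large $M$ the mean of $F$ equals its average over some $M$ points of the interval.

Apply this on each of the $Kn$ consecutive intervals of length $1/K$, with $F$ the vector of channel integrands composed with $T$. Use the same $M$ for all intervals and both measures. The images of the resulting points under $T$ form two context sets of size $KnM$, with exactly the prescribed channels. Dividing each interval into $M$ equal cells gives $\operatorname{diam}(V_j\cup\{c_j\})\le3/K\le\delta/h$. ∎

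**Proof of Corollary 2.8 (Logarithmic width).** For fixed $w$, take $\theta=h^{(s-1)/(2w+s-1)}$ in Theorem 2.7.

Next, suppose that $\mathcal E\le Ah^s$. Fix a constant $\theta\le1/4$ with $c\theta^{-s}>A$. Then either $8wh>\theta$, or Theorem 2.7 forces $(c\theta)^{2w-1}=O(h^{s-1})$. Both alternatives imply $w=\Omega(\log(1/h))$.

For sufficiency, take the Gaussian with $\Lambda=2s\log n$, and its decoder with $\theta=1/8$. The error is $O(h^s+\delta\Lambda h^s)=O(h^s)$. Integration by parts in the definition of $a_g$ gives
$$
\sum_g|a_g(t^\beta f_\alpha)|\le Ce^{2\Lambda\theta^2}=Cn^{s/16}.
$$
Now multiply $\phi(y)=e^{-\pi^2|y|^2/\Lambda}$ by a continuous cutoff with values in $[0,1]$, equal to $1$ for $|y|\le\Lambda+2$ and to $0$ for $|y|\ge\Lambda+3$. The normalized channels change by $O(\Lambda^{D/2}e^{-\pi^2\Lambda/2})=O(n^{-2s})$. Hence $G$ and $b$ change by $O(h^s)$, and the same decoder still has error $O(h^s)$. The truncated kernel has width $O(\log n)$. ∎

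**Proof of Proposition 2.9 (Moment channels).** In the proof of Proposition A.2, take $\theta$ to be a small constant and replace $G$ by
$$
G'_{\alpha\beta}=\int t^\beta\,\mathcal Qf_\alpha\,d\mu .
$$
This matrix is computable from the sensor locations. It is also computable from the additional channels, by expanding $t^\beta$ in powers of $y-g$ in each term of $\mathcal Qf_\alpha$. As before, $G'=I+O(\delta/h)$. The commutator no longer appears in the residual, which is therefore $O(h^s)$. ∎
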